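# Which Temporal Connectives Admit Finite Characterizations? A Dichotomy for the Extensions of Strict Eventually

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ten Cate, Fisman, Ohayon and Sestic showed that formulas built with conjunction, disjunction and the strict eventually operator $\hat{\mathsf F}$ are uniquely characterized by finitely many transfinite examples. We determine which connectives can be added. We consider logics over $\omega$-words generated by literals, $\wedge$, $\vee$, $\hat{\mathsf F}$ and an arbitrary finite set of $\omega$-regular future connectives, and we allow limits of ultimately periodic words as examples. Such a logic admits finite characterizations if and only if each connective is an *eventuality*, a decidable condition combining monotonicity with closure under suitable prefixes. In that case, a number of ordinary words independent of $n$ distinguishes a formula from all inequivalent formulas of depth at most $n$. Otherwise, some formula needs exponentially many. For monotone LTL-definable connectives, with or without $\hat{\mathsf F}$, we classify the logics that admit finite characterizations over every $\omega$-regular class of words. Finally, over finite words, an LTL formula is finitely characterized within LTL by schematic examples exactly when it is definable in $\mathrm{FO}^2[<,\mathrm{MOD}]$. In particular, some formulas are not, as the same authors conjectured.

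## 1 Introduction

A temporal specification is often explained by showing traces that satisfy or violate it. A finite set of labeled traces *uniquely characterizes* a formula if all formulas of the logic that agree with the labels are equivalent to it. Such sets are complete test suites for the specification. Without them, exact learning from membership queries is impossible.

Ten Cate, Fisman, Ohayon and Sestic [4] showed that few fragments of Linear Temporal Logic (LTL) admit finite characterizations by finite words. They also found that transfinite words give finite characterizations for the fragment generated by $\wedge$, $\vee$ and $\hat{\mathsf F}=\mathsf{XF}$, and that adding $\mathsf X$ or negation destroys this property.

These results concern a short list of standard operators. Specification languages also offer patterns, fairness conditions and operators defined by automata. We therefore ask: *which temporal connectives can be added to this fragment without losing finite characterizations?* The answer cannot be read off from the operators used to define a connective.

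**Example 1.1.** Consider the connectives
$$o_1=\hat{\mathsf F}(p\wedge(q\,\mathsf U\,r)),\qquad o_2=\mathsf Xp\vee\mathsf X^5\mathsf Fp,\qquad o_3=\mathsf Xp\vee\hat{\mathsf F}(p\wedge\hat{\mathsf F}p).$$
We will see that the logic generated by literals, $\wedge$, $\vee$, $\hat{\mathsf F}$, $o_1$ and $o_2$ admits finite characterizations, although its formulas nest $\mathsf U$ and $\mathsf X$ arbitrarily deeply. Adding $o_3$ destroys the property.

Our examples are $\omega$-words and *limit words*, in which a factor is repeated an arbitrarily large number of times. Except in item 4 below, formulas are compared on $\omega$-words. We prove the following.

1. A logic generated by literals, $\wedge$, $\vee$, $\hat{\mathsf F}$ and finitely many $\omega$-regular future connectives admits finite characterizations if and only if all its connectives are *eventualities* (Definition 4.1). The condition is decidable. If the connectives are given by negation-free LTL formulas, the same classification holds with the transfinite examples of [4].
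2. For these logics there is a gap in the number of ordinary words needed to exclude all competitors of depth at most $n$. Either it is bounded for every formula, or it is at least exponential in $n$ for some formula.
3. For finitely many monotone LTL-definable connectives, not necessarily including $\hat{\mathsf F}$, finite characterizations exist over every $\omega$-regular class of words if and only if all connectives are eventualities or all are duals of eventualities.
4. Over finite words, we determine which LTL formulas have finite characterizations within LTL by schematic examples. This proves a conjecture from [4, Section 7].

The proofs are in the appendices.

**Related work.** Unique characterizations are the teaching sets of Goldman and Kearns [10]. The closest work is [4], from which we take the question and the idea of replacing an unbounded family of examples by a single infinite one. Fortin et al. [9] study fixed fragments of LTL over finite words, and Jung et al. [11] add background ontologies. Ten Cate and Koudijs [5] treat modal logic. The survey [2] gives teachability results for fragments specified by Boolean functions and standard modalities. It also notes that results on arbitrary definable modal connectives tend to be negative or limited in scope.

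Automata-defined connectives go back to Wolper [17]. Our eventualities are related to absolute liveness properties [15] and pure eventuality formulas [8], which are closed under adding arbitrary prefixes. Limit words borrow the idempotent power of finite semigroup theory. They play the role that products of simple regular expressions play for subword-closed languages [1]. To construct them we use Simon's factorization theorem [14].

## 2 Preliminaries

**Words and connectives.** Let $\mathsf{AP}$ be a finite set of propositions and let $\Sigma=2^{\mathsf{AP}}$. Positions start at $0$, and $w[i..]$ is the suffix of $w$ at position $i$. A *lasso* is a word $uy^\omega$ with $u,y$ finite. For words whose letters are sets, $s\le t$ means that $s[i]\subseteq t[i]$ for all $i$.

An $r$-ary *connective* is an $\omega$-regular language $o\subseteq\Gamma^\omega$, where $\Gamma=2^{\{1,\dots,r\}}$. Every LTL formula in $r$ variables defines one. Throughout, $O$ is a finite set of connectives. Adding dummy arguments, we assume that they all have the same arity $r\ge1$. The logic $\mathrm{TL}_O[\mathsf{AP}]$ has the formulas
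$$\theta::=\top\mid\bot\mid p\mid\neg p\mid\theta\wedge\theta\mid\theta\vee\theta\mid o(\theta_1,\dots,\theta_r)\qquad(p\in\mathsf{AP},\ o\in O).$$
The *argument word* of $o(\theta_1,\dots,\theta_r)$ on $w\in\Sigma^\omega$ is the word $t$ with
$$t[i]=\{\ell: w[i..]\models\theta_\ell\}.$$
The formula holds in $w$ if $t\in o$. Thus it holds at position $i$ if and only if $t[i..]\in o$.

The *depth* of a formula is the nesting depth of connectives from $O$. We use letters and sets of letters as formulas of depth $0$. We write $w\preceq w'$ if every formula true in $w$ is true in $w'$. We write $w\preceq_n w'$ if this holds for formulas of depth at most $n$.

The *dual* of $o$ is the connective $\neg o(\neg p_1,\dots,\neg p_r)$. The duals of the members of $O$ generate exactly the negations of $\mathrm{TL}_O$-formulas.

**Congruences.** We use the following standard facts.

- The $\omega$-regular languages are effectively those definable in monadic second-order logic, which is decidable on $\omega$-words [3]. In particular, every formula defines an $\omega$-regular language.
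- Every $\omega$-regular language $L$ is *saturated* by a computable congruence $\approx$ of finite index on finite words [3]. This means that, whenever $u_i\approx v_i$ are nonempty for all $i$, we have $u_0u_1\cdots\in L$ iff $v_0v_1\cdots\in L$.
- Fix a congruence of finite index. By Ramsey's theorem, every $\omega$-word can be written $fy_1y_2\cdots$ with all $y_i$ nonempty and in one idempotent class. Also, for each $k$, every finite word beyond a computable length has $k$ consecutive nonempty factors in one idempotent class.
- For a congruence of index $m$, every nonempty finite word has a *factorization tree* of height at most $9m$ [14]. Its leaves are letters, and each inner node is the concatenation of its children. If a node has more than two children, they all lie in one idempotent class.

## 3 Examples and Characterizations

An $\omega$-regular connective has no prescribed meaning on transfinite words. The following examples make sense for all connectives.

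**Definition 3.1 (Limit words).** A *limit word* is an expression
$$P=u_0\,x_1^\infty\,u_1\cdots x_k^\infty\,u_k\,y^\omega\qquad(k\ge0),$$
where the $u_i$ are finite words and $x_1,\dots,x_k,y$ are finite and nonempty. The lasso $P[n]$ is obtained by replacing each $\infty$ by $n$. We say that $P$ belongs to an $\omega$-regular language, or satisfies a formula, if $P[n!]$ does for all sufficiently large $n$.

By saturation, membership of $P[n!]$ is eventually constant. So on any finite set of formulas, a limit word behaves like an $\omega$-word.

An *example* is an $\omega$-word or a limit word. A formula *fits* a set of labeled examples if it satisfies the positive ones and falsifies the negative ones. Let $\mathcal W$ be $\omega$-regular. A set of labeled examples from $\mathcal W$ *uniquely characterizes* $\varphi$ *over* $\mathcal W$ if $\varphi$ fits it and every fitting $\mathrm{TL}_O[\mathsf{AP}]$-formula agrees with $\varphi$ on $\mathcal W$. When no class is mentioned, $\mathcal W=\Sigma^\omega$.

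The logic $\mathrm{TL}_O$ *admits finite characterizations* if, for every finite $\mathsf{AP}$, every formula is uniquely characterized by a finite set. It is *learnable with membership queries* if a deterministic algorithm, given $\mathsf{AP}$, identifies every target formula up to equivalence after asking finitely many times whether a limit word satisfies it. No time bound is imposed.

We also use a measure involving only ordinary words. Let $\mathrm{td}(\varphi,n)$ be the least number of $\omega$-words, labeled according to $\varphi$, such that every fitting formula of depth at most $n$ is equivalent to $\varphi$. It is finite, since there are finitely many such formulas up to equivalence.

## 4 Results for logics containing $\hat{\mathsf F}$

**Definition 4.1 (Eventuality).** A connective $o$ is an *eventuality* if it has the following two properties.

- **(M)** If $s\in o$, $s\le t$, and $s,t$ differ at finitely many positions, then $t\in o$.
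- **(E)** There is a number $N\ge1$, called a *period*, such that $us\in o$ whenever $s\in o$, $|u|$ is a positive multiple of $N$, and $u[0]=s[0]$.

**Example 4.2.** The following are eventualities:

- $\mathsf F\chi$ and $\hat{\mathsf F}\chi$, for every monotone connective $\chi$;
- every prefix-independent connective, such as $\mathsf{GF}p\to\mathsf{GF}q$;
- "$p$ holds at some even position", with period $2$;
- $o_2$ from Example 1.1, with period $5$.

The connectives $\mathsf X$, $\mathsf G$ and $\mathsf U$ violate (E). So does $o_3$, as $s=\emptyset\{p\}\emptyset^\omega$ shows. The connective $\mathsf F\neg p$ violates (M).

**Theorem 4.3.** *Let $O$ be a finite set of $\omega$-regular connectives with $\hat{\mathsf F}\in O$. The following are equivalent.*

1. *Every connective in $O$ is an eventuality.*
2. *$\mathrm{TL}_O$ admits finite characterizations.*
3. *For every finite $\mathsf{AP}$ and every $\varphi\in\mathrm{TL}_O[\mathsf{AP}]$, the function $n\mapsto\mathrm{td}(\varphi,n)$ is bounded.*
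4. *$\mathrm{TL}_O$ is learnable with membership queries.*

*If these conditions hold, the characterizations are computable, and for each $\varphi$ a bounded number of lassos of size $O(n)$ suffices in (3). If they fail, there is a formula $\varphi$ of depth at most $2$ with $\mathrm{td}(\varphi,2n)\ge2^n$ for all $n\ge1$.*

In particular, connectives can be tested one at a time. If two sets containing $\hat{\mathsf F}$ each yield finite characterizations, then so does their union. Dualizing gives the corresponding theorem for logics containing $\hat{\mathsf G}=\neg\hat{\mathsf F}\neg$.

**Proposition 4.4.** *It is decidable whether a connective given by a Büchi automaton is an eventuality. For connectives given by LTL formulas, the problem is PSPACE-complete.*

Connectives given by LTL formulas can also be evaluated on *ordinal words*, whose positions form a countable ordinal [4]. There, $\mathsf X$ requires a successor position and $\mathsf U$ has its usual definition.

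**Corollary 4.5.** *Suppose that $O$ is finite, contains $\hat{\mathsf F}$, and is given by LTL formulas built from variables with $\top,\bot,\wedge,\vee,\mathsf X,\mathsf F,\mathsf G,\mathsf U$. Then the conditions of Theorem 4.3 hold if and only if every formula is determined, up to equivalence on $\omega$-words, by finitely many labeled ordinal words. In that case, finitely presentable words of length less than $\omega^2$ suffice.*

The proof of Theorem 4.3 rests on three lemmas. For the first two, assume that $O$ consists of eventualities, not necessarily including $\hat{\mathsf F}$. Multiples of periods are periods, so there is a common period $N$. The *color* of position $i$ in $w$ is the pair $(w[i],\,i\bmod N)$.

**Lemma 4.6 (Propagation).** *If a formula holds at a position of an $\omega$-word, then it holds at all earlier positions of the same color.*

On each color, a formula therefore changes its truth value at most once, however deep it is. This lets one finite congruence control formulas of all depths, and leads to finitely many lower and upper approximations of all words.

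**Lemma 4.7 (Extremal examples).** *Given a formula $\varphi$ and an $\omega$-regular $\mathcal W$, one can compute a finite set $\mathcal P$ of limit words with the following properties.*

1. *For $P\in\mathcal P$, all $P[n]$ with $n\ge1$ agree with $P$ on $\varphi$ and on membership in $\mathcal W$.*
2. *For every $\omega$-word $w$ there are a lasso $w_0\in\mathcal P$ and some $P\in\mathcal P$, both agreeing with $w$ on $\varphi$ and $\mathcal W$, such that $w_0\preceq w\preceq_n P[n]$ for all $n\ge1$.*

Conversely, any other connective can be combined with $\hat{\mathsf F}$ to exclude individual finite patterns. Each pattern then needs a positive example of its own.

**Lemma 4.8 (Disjoint exceptions).** *Suppose that $\hat{\mathsf F}\in O$ and that some $o\in O$ is not an eventuality. Then there are a finite $\mathsf{AP}$ and a formula $\varphi$ of depth at most $2$ with the following property. For each $n\ge1$ there are $2^n$ formulas $\psi$ of depth at most $2n$ for which the sets of $\omega$-words satisfying $\varphi\wedge\neg\psi$ are nonempty and pairwise disjoint. If $o$ is given by an LTL formula, disjointness also holds on ordinal words.*

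## 5 Results for monotone logics over regular classes

Examples are often required to be traces of a given system, or to satisfy an environment assumption. It is then natural to ask for finite characterizations over every $\omega$-regular class. For monotone LTL-definable connectives, this stronger property can be classified without assuming that $\hat{\mathsf F}$ is present.

**Theorem 5.1.** *Let $O$ be a finite set of LTL-definable connectives satisfying (M). Then $\mathrm{TL}_O$ admits finite characterizations over every $\omega$-regular class if and only if all members of $O$ are eventualities or all are duals of eventualities.*

## 6 Results for schematic examples

In this section, formulas are evaluated on nonempty finite words, and the empty word is ignored. A *schematic example* [4] is a concatenation of expressions $B$ and $(B_1\cdots B_k)^*$, where $B$ and the $B_i$ are sets of letters. A formula fits a positive schematic example if all its instances satisfy the formula, and fits a negative one if none does. It was conjectured in [4] that full LTL does not admit finite characterizations of this kind.

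Let $\mathrm{FO}^2[<,\mathrm{MOD}]$ be two-variable first-order logic with order and with predicates for the residues of positions and of the word length. Definability of a regular language in this logic is decidable [6].

**Theorem 6.1.** *Over finite words, an LTL formula is uniquely characterized within LTL by finitely many schematic examples if and only if its language is definable in $\mathrm{FO}^2[<,\mathrm{MOD}]$. The formula $\mathsf F(p\wedge\mathsf Xp)$ has no such characterization.*

The main ingredient is a theorem of Kufleitner and Walter [13], stated in Appendix C.

## 7 Conclusion

For temporal logics with literals, $\wedge$, $\vee$, $\hat{\mathsf F}$ and finitely many $\omega$-regular future connectives, one decidable condition governs finite characterizations, test suites of bounded cardinality, and learning from membership queries.

Our lower bounds use negated propositions, so they do not classify logics that lack them. For logics containing neither $\hat{\mathsf F}$ nor $\hat{\mathsf G}$, we have classified only the property in Theorem 5.1, under the hypotheses given there. Past connectives and the optimal size of the samples are also left open.

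## A Proofs for Section 4

### A.1 Recognizing eventualities

We first record an ordinal version of the stuttering principle of [12].

**Lemma A.1.** *Let $\chi$ be an LTL formula of temporal nesting depth less than $D$. Let $x$ be finite and nonempty, and let $u,v$ be ordinal words, possibly empty. The truth of $\chi$ in $ux^\alpha x^Dv$ is the same for all countable ordinals $\alpha\ge0$.*

*Proof.* We show the following by induction on $d<D$, for formulas of nesting depth at most $d$. Truth at a position of $u$ does not depend on $\alpha$. Truth at a given offset, in a copy of $x$ with at least $d$ copies to its right, depends neither on $\alpha$ nor on the copy.

The Boolean cases and $\mathsf X$ are immediate. For $\mathsf U$, consider the truth values of the two subformulas from such a position onwards. They consist of a fixed initial part, one or more identical blocks, and a fixed final part. The number of identical blocks does not affect $\mathsf U$. ∎

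Call $N\ge2$ *stable* for $o$ if, for all $u,v$,
$$u\,\emptyset^{N-1}v\in o\iff u\,\emptyset^{2N-1}v\in o.$$
A stable number can be computed from a saturating congruence, and its multiples are stable.

**Lemma A.2.** *Let $o$ satisfy (M), and let $N$ be stable for $o$. Then $o$ satisfies (E) iff $s[0]\,\emptyset^{N-1}s\in o$ for all $s\in o$.*

*Proof.* Membership of $s[0]\,\emptyset^{jN-1}s$ in $o$ is the same for all $j\ge1$. If (E) holds, take $j$ to be a period. Conversely, if $|u|=jN$ and $u[0]=s[0]$, then $s[0]\,\emptyset^{jN-1}s\le us$. So the stated condition and (M) make $N$ a period. ∎

*Proof of Proposition 4.4.* Both (M) and the condition of Lemma A.2 are monadic second-order statements, and hence decidable.

If $o$ is an LTL formula of nesting depth less than $D$, then $N=D+1$ is stable by Lemma A.1. The two conditions say that the following formulas of polynomial size are valid:
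$$\Big(o(\bar p)\wedge\bigwedge_\ell\big(\mathsf G(p_\ell\to q_\ell)\wedge\mathsf{FG}(p_\ell\leftrightarrow q_\ell)\big)\Big)\to o(\bar q),$$
$$\Big(\mathsf X^No(\bar p)\wedge\bigwedge_\ell\big((p_\ell\leftrightarrow\mathsf X^Np_\ell)\wedge\bigwedge_{0<i<N}\mathsf X^i\neg p_\ell\big)\Big)\to o(\bar p).$$
LTL validity and satisfiability are PSPACE-complete [16]. For hardness, let $q$ be fresh. Then $\neg q\wedge\chi$ is an eventuality iff $\chi$ is unsatisfiable. ∎

### A.2 Construction of the extremal examples

Here $O$ consists of eventualities with common period $N$.

*Proof of Lemma 4.6.* We use induction on the formula. Only the case of a connective $o$ needs an argument. Let $t$ be the argument word, let $i<j$ have the same color, and suppose $t[j..]\in o$. By (E),
$$t[j]\;t[i+1]\cdots t[j-1]\;t[j..]\in o.$$
By induction, $t[j]\subseteq t[i]$. Hence (M) gives $t[i..]\in o$. ∎

A *mask* is a function from colors to $\Gamma$. To *label* a factor by a mask is to replace each position by the value of the mask on its color. Masks are ordered pointwise. For an argument word $t$ on $w$, define the *running masks*
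$$m_i(\kappa)=\bigcup\{t[j]: j\ge i\text{ and }j\text{ has color }\kappa\}.$$
By Lemma 4.6, $t[i]$ is the value of $m_i$ on the color of $i$. The running masks decrease, so they change at most $K=rN|\Sigma|$ times.

Fix $\varphi$ and $\mathcal W$, and let $\approx$ saturate every connective in $O$. For nonempty finite words over $\Sigma$, put $y\sim y'$ if:

- they have the same first letter, and $|y|\equiv|y'|\pmod N$;
- their labelings by every mask are $\approx$-equivalent;
- they are equivalent under a fixed finite-index congruence saturating $\varphi$ and $\mathcal W$.

The empty word forms its own class. Shifting the residues of a mask gives a mask. Therefore $\sim$ is a congruence, and $\sim$-equivalent factors starting at positions congruent modulo $N$ have $\approx$-equivalent labelings by any mask.

Put $y\simeq y'$ if every factorization of either word into $K+2$ possibly empty pieces is matched by a factorization of the other into $\sim$-equivalent pieces. This is a variant of the Schützenberger product. A factorization of a concatenation comes from factorizations of its two parts, so $\simeq$ is a computable congruence of finite index refining $\sim$.

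Below, $e$ denotes an idempotent $\simeq$-class of nonempty words. The length of each word in $e$ is divisible by $N$.

**Lemma A.3 (Tails).** *For a fixed finite $u$, all words $uy_1y_2\cdots$ with every $y_i\in e$ satisfy the same formulas.*

*Proof.* We show two statements by induction on the formula. Truth at a position of $u$ is the same in all these words. Truth at a position after $u$ depends only on its color, and not on the word.

Consider a connective. By induction, all the argument words agree on $u$ and are given by one common mask after $u$. Saturation gives the first statement. It also shows that truth at a position inside a block $y_i$ depends only on that block and the offset.

Now take two positions of the same color, in blocks $y$ and $y'$. In $u(yy')^\omega$, a copy of each precedes a copy of the other. By Lemma 4.6 they have the same truth value. ∎

**Lemma A.4 (Pumping).** *Let $x,y\in e$, and let $z$ be a product of $K+1$ words from $e$. Let $u$ be finite and nonempty, let $v$ be an $\omega$-word, and let $n\ge1$. Then*
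$$\text{(i)}\quad uzv\preceq uxzv,\qquad\qquad\text{(ii)}\quad uyzv\preceq_n ux^nzv.$$

*Proof.* We treat both parts together, taking $y$ empty and $n=1$ for (i). Put $w=uyzv$ and $w'=ux^nzv$. Corresponding positions of $zv$ have the same colors and satisfy the same formulas in both words. Number the copies of $x$ from right to left by $1,\dots,n$.

We prove the following by induction on a formula $\theta$ of depth $d$, assuming $d\le n$ in case (ii).

- **(a)** If $\theta$ holds in $w$ at a position of $u$, it holds there in $w'$.
- **(b)** If $\theta$ holds in $w$ at a position of $y$, it holds in $w'$ at all positions of the same color in copies $d+1,\dots,n$.

Constants, literals, $\wedge$ and $\vee$ are immediate. Let $\theta=o(\theta_1,\dots,\theta_r)$, with argument words $t$ on $w$ and $t'$ on $w'$. Let $m^+$ be the running mask of $t$ at position $|u|$. On one of the $K+1$ blocks of $z$ the running mask is constant. Call this block $x'$ and this mask $m$, and write $z=z_1x'z_2$.

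Let $q=1$ in case (i), and let $d\le q\le n$ in case (ii). We have two lower bounds on $t'$.

- On copy $q$, the word $t'$ is at least the labeling by $m^+$. Indeed, $\ell\in m^+(\kappa)$ is witnessed in $y$ or in $zv$. In the first case use (b) for $\theta_\ell$. In the second use Lemma 4.6.
- On $x^nz_1x'$, the word $t'$ is at least the labeling by $m$. This follows from Lemma 4.6, since $m$ is the running mask at the last position of $x'$.

Let $i$ be either $|u|$ or a position of $y$. Cut $yz_1x'$ just before $i$ and at each later change of the running mask. After padding with empty pieces, we obtain
$$yz_1x'=f_0f_1\cdots f_{K+1}.$$
Here $f_1$ is nonempty and starts at $i$, and $t$ labels each $f_j$ with $j\ge1$ by a single mask that is at most $m^+$.

Since $yz_1x'\simeq x$, copy $q$ has a factorization $g_0g_1\cdots g_{K+1}$ with $g_j\sim f_j$. The first position $i'$ of $g_1$ has the color of $i$. Define a labeling $s$ of $w'[i'..]$ as follows:

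- label each $g_j$ with $j\ge1$ by the mask of $f_j$;
- label the following factor $x^{q-1}z_1x'$ by $m$;
- label $z_2v$ as $t$ does.

By the two lower bounds, $s\le t'[i'..]$, with finitely many differences.

Write $t[i..]=\alpha\beta$, where $\beta$ labels $z_2v$. The word $\alpha$ ends with the labeling $\mu$ of $x'$ by $m$. As $e$ is idempotent, $\mu\mu\approx\mu$, and the labeling of $x^{q-1}z_1x'$ by $m$ is equivalent to $\mu$. Hence
$$s=\alpha'\beta\qquad\text{with}\qquad\alpha'\approx\alpha\mu\approx\alpha.$$

Statement (b) is vacuous in case (i). In case (ii), suppose $\theta$ holds at a position $i$ of $y$, and take $q=d$. Then $s\in o$ by saturation, so $\theta$ holds at $i'$ by (M). Lemma 4.6 now gives (b).

For (a), take $i=|u|$ and $q=n$. Then $f_0$ and $g_0$ are empty, so $i'=|u|$. Suppose $t[j..]\in o$ with $j<|u|$. By saturation, $t[j]\cdots t[|u|-1]\,s\in o$. By (a) for the arguments, this word is at most $t'[j..]$. Property (M) gives $t'[j..]\in o$. ∎

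*Proof of Lemma 4.7.* Fix a representative $x_e$ of each idempotent class $e$. Let $w$ be an $\omega$-word with first letter $a$. By Ramsey's theorem and Lemma A.3, we may replace $w$ by a word $afx_e^\omega$ with $f$ finite. This preserves all formulas and, by saturation, membership in $\mathcal W$.

If $f$ is longer than a computable bound, it has $K+2$ consecutive factors in one idempotent class. Delete the first of them. This preserves the class of $f$, and by Lemma A.4(i) the new word is $\preceq$-below the old one. Repeating the step gives a lasso $w_0\preceq w$ of bounded size.

To obtain $P$, take a factorization tree of the original $f$, of height at most $H$, where $H$ is nine times the index of $\simeq$. (If $f$ is empty, put $P=ax_e^\omega$.) Process the tree from the root.

- At a node with more than $K+1$ children, the children lie in an idempotent class $e'$. Replace all but the last $K+1$ of them by the single factor $x_{e'}^\infty$, and then process those last children.
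- At every other inner node, process all children.

This turns $f$ into a product of at most $(K+2)^H$ letters and factors $x_{e'}^\infty$. Let $P$ be $a$, followed by this product, followed by $x_e^\omega$. When $\infty$ is read as $n$, each replacement is an instance of Lemma A.4(ii) and preserves the class of the finite part. Thus $w\preceq_nP[n]$, and the two words agree on $\varphi$ and $\mathcal W$.

Let $\mathcal P$ consist of all limit words within these size bounds whose repeated factors are representatives $x_e$. Property 1 follows from idempotence. ∎

### A.3 Construction of the disjoint exceptions

We prove Lemma 4.8. For sets of letters $B_1,\dots,B_k$, write
$$\langle B_1\cdots B_k\rangle=\hat{\mathsf F}(B_1\wedge\hat{\mathsf F}(B_2\wedge\cdots\wedge\hat{\mathsf F}B_k)).$$
This formula says that a matching subsequence occurs strictly after the current position.

**Case 1: $o$ violates (M).** Making the changes one at a time, we find $u,v$, a letter $b$ and an index $\ell$ such that
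$$ubv\in o\qquad\text{and}\qquad u\,(b\cup\{\ell\})\,v\notin o.$$
Use propositions $p_1,\dots,p_r$, and two more that encode a tag in $\{0,1,2,3\}$. Let $A$ be the set of letters with tag $0$ or $1$, and let $T$ be the set with tag $3$. Put $\varphi=o(p_1,\dots,p_r)$.

Let $\xi$ range over the $2^n$ ways of tagging the first $n$ letters of $v$ with $0$ or $1$. Define
$$\psi_\xi=\langle A^{n+1}\rangle\ \vee\ o\big(p_1,\dots,\ p_\ell\vee(T\wedge\langle\xi\rangle),\ \dots,p_r\big).$$
In $ubv$, give $b$ the tag $3$, tag the next $n$ letters as in $\xi$, and give all other letters the tag $2$. The resulting word satisfies $\varphi\wedge\neg\psi_\xi$.

Conversely, let an $\omega$-word or ordinal word $h$ satisfy $\varphi\wedge\neg\psi_\xi$. The two applications of $o$ must have different argument words, so $\xi$ is a subsequence of $h[1..]$. But $h[1..]$ has at most $n$ letters from $A$. These letters therefore spell $\xi$, and so $h$ determines $\xi$.

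**Case 2: $o$ satisfies (M) and violates (E).** Let $N$ be stable for $o$. By Lemma A.2 there is a word $s=as'$, with $a\in\Gamma$, such that
$$s\in o\qquad\text{and}\qquad a\,\emptyset^{jN-1}s\notin o\quad\text{for all }j\ge1.\tag{1}$$
The set of such words is $\omega$-regular, so we may take $s$ ultimately periodic, with some period $Q$.

Let $\delta\ge1$. By (1) and (M), $a\,\emptyset^{\delta N}s'\notin o$. So there is $j<N$ with $a\,\emptyset^{j\delta}s'\in o$ and $a\,\emptyset^{(j+1)\delta}s'\notin o$. By stability, we may replace the exponent $j\delta$ by some $i<2N$. For $s_\delta=\emptyset^is'$ this gives
$$as_\delta\in o\qquad\text{and}\qquad a\,\emptyset^\delta s_\delta\notin o.\tag{2}$$

Let $\approx$ saturate $o$. If $o$ is given by an LTL formula, refine $\approx$ so that equivalent finite words are also interchangeable in front of any nonempty ordinal word. This keeps the index finite, because the set of subformulas true in $ut$ is determined by the finite word $u$ and the set of subformulas true in $t$.

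Choose $L$ so large that:

- $s'$ and all $s_\delta$ are $Q$-periodic from position $L$ on;
- every nonempty finite word over $\Gamma$ is $\approx$-equivalent to a nonempty word of length at most $L$.

Take $\mathsf{AP}$ large enough that $\Sigma$ contains disjoint sets of letters
$$A=\mathbb Z_N\times\{0,1\}\qquad\text{and}\qquad Z=\{\sigma_1,\dots,\sigma_L,\tau_1,\dots,\tau_Q\},$$
where the displayed members of $Z$ are distinct. Put
$$\tau=(\tau_1\cdots\tau_Q)^\omega,\qquad\rho=\sigma_1\cdots\sigma_L\,\tau.$$
A word of length $n\ge1$ over $A$ is *numbered* if its first components are $n,n-1,\dots,1$ modulo $N$. There are $2^n$ such words, and their nonempty suffixes are numbered.

For $\lambda:Z\to\Gamma$, let $\lambda_\ell$ be the set of letters $c\in Z$ with $\ell\in\lambda(c)$. Every word over $\Gamma$ that is $Q$-periodic from position $L$ on equals $\lambda(\rho)$ for some $\lambda$. Call a formula *guarded* if it is built from propositional formulas by $\wedge$, $\vee$ and the operations
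$$\hat{\mathsf F}(A\wedge\theta)\qquad\text{and}\qquad o\big((A\wedge\theta_1)\vee\lambda_1,\ \dots,\ (A\wedge\theta_r)\vee\lambda_r\big).$$

**Lemma A.5 (Separation).** *Let $\xi$ be numbered, and let $\eta\in A^+$ differ from $\xi$. There is a guarded formula $\theta_{\eta,\xi}$ of depth at most $|\eta|+|\xi|$ that is true in $\eta\rho$ and false in $\xi\rho$.*

*Proof.* We use induction on $|\eta|+|\xi|$. If the first letters differ, take $\eta[0]$. Assume they agree.

For each nonempty suffix $\zeta$ of $\eta$, let $\chi_\zeta$ be the conjunction of the formulas $\theta_{\zeta,\xi'}$, where $\xi'$ ranges over the nonempty suffixes of $\xi$ with $\xi'\ne\zeta$ and $(\zeta,\xi')\ne(\eta,\xi)$. Then $\chi_\zeta$ has depth less than $|\eta|+|\xi|$ and holds in $\zeta\rho$. It can hold in $\xi'\rho$ only if $\xi'=\zeta$ or $(\zeta,\xi')=(\eta,\xi)$.

If some proper nonempty suffix $\zeta$ of $\eta$ is not a proper suffix of $\xi$, take $\hat{\mathsf F}(A\wedge\chi_\zeta)$.

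Otherwise $\eta[1..]$ is a proper, possibly empty, suffix of $\xi$. Since the first letters agree and $\eta\ne\xi$, the number $\delta=|\xi|-|\eta|$ is positive. Put $t=s$ if $\eta$ is a suffix of $\xi$, and $t=as_\delta$ otherwise. Choose $\lambda$ with $\lambda(\rho)=t[|\eta|..]$, and define
$$\theta_\ell=\bigvee\{\chi_{\eta[i..]}: i<|\eta|,\ \ell\in t[i]\},\qquad
\theta_{\eta,\xi}=o\big((A\wedge\theta_1)\vee\lambda_1,\dots,(A\wedge\theta_r)\vee\lambda_r\big).$$
On $\eta\rho$, the argument word is at least $t$, with equality on $\rho$. By (M) the formula is true there.

On $\xi\rho$, the argument word has the following upper bound, again with equality on $\rho$.

- If $\eta$ is a suffix of $\xi$, the bound is $a\,\emptyset^{\delta-1}s$. Here $N$ divides $\delta$, because $\xi$ is numbered and the first letters agree. By (1), the bound is not in $o$.
- Otherwise the bound is $a\,\emptyset^\delta s_\delta$. By (2), it is not in $o$.

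By (M), the formula is false in $\xi\rho$. ∎

It remains to deal with words that are not of the form $\eta\rho$. A *test* is a formula
$$\hat{\mathsf F}\big(\sigma_i\wedge o(\lambda_1,\dots,\lambda_r)\big),\qquad 1\le i\le L,\quad\lambda:Z\to\Gamma.$$
Its truth value in $\eta\rho$ is the same for all $\eta\in A^+$. Call the test *positive* or *negative* according to this value.

Let $\varphi$ be the conjunction of $A$, all $\langle\sigma_i\rangle$, the formula $\langle\tau_1\rangle$, and all positive tests. Let $\mathit{bad}_n$ be the disjunction of:

- all negative tests;
- $\langle\Sigma\setminus(A\cup Z)\rangle$ and $\langle A^n\rangle$;
- all $\langle cc'\rangle$ such that $c\in Z$ and $c'$ never occurs after $c$ in $\rho$.

For a numbered $\xi$ of length $n$, put
$$\psi_\xi=\mathit{bad}_n\vee\bigvee\{\theta_{\eta,\xi}:\eta\in A^+,\ |\eta|\le n,\ \eta\ne\xi\}.$$
This formula has depth at most $2n$, and $\xi\rho\models\varphi\wedge\neg\psi_\xi$.

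Let $h$ be any $\omega$-word satisfying $\varphi\wedge\neg\psi_\xi$. If $o$ is given by an LTL formula, $h$ may also be an ordinal word. The conditions on letters force
$$h=\eta\,\sigma_1\cdots\sigma_L\,\tau',$$
where $\eta\in A^+$, $|\eta|\le n$, and $\tau'$ is a nonempty word over $\{\tau_1,\dots,\tau_Q\}$.

Moreover, $h$ agrees with $\eta\rho$ on all tests. The values of $\lambda$ on the $\sigma_i$ can be chosen independently of its values on the $\tau_j$. Hence, for every $\lambda$ and every nonempty $u$ of length at most $L$,
$$u\,\lambda(\tau')\models o\iff u\,\lambda(\tau)\models o.$$
By the choice of $L$, this holds for all nonempty finite $u$.

By induction, every guarded formula now has the same truth value in $h$ and in $\eta\rho$ at each position of $\eta$. If $\eta\ne\xi$, then $h\models\theta_{\eta,\xi}$, contradicting $h\not\models\psi_\xi$. So $\eta=\xi$, and $h$ determines $\xi$. This proves Lemma 4.8. ∎

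### A.4 Completing the classification

*Proof of Theorem 4.3.* Assume condition 1, and fix $\varphi$ and an $\omega$-regular $\mathcal W$. Take $\mathcal P$ from Lemma 4.7, keep its members that lie in $\mathcal W$, and label them according to $\varphi$. Let $\psi$ fit this sample. Let $w\in\mathcal W$, with $w_0$ and $P$ as in the lemma.

If $w\models\varphi$, then $w_0$ is a positive example, so $w_0\models\psi$ and hence $w\models\psi$. If $w\models\psi$, then $P[n]\models\psi$ for all large $n$. So $P$ is a positive example, and $w\models\varphi$. This proves condition 2, over every $\omega$-regular class and without using $\hat{\mathsf F}$.

For competitors of depth at most $n$, the same argument works with each $P$ replaced by $P[n]$. This gives condition 3, with lassos of size $O(n)$.

For condition 4 we use the usual enumeration argument [9]. The learner enumerates the formulas, computes the sample of each, and queries its examples. It stops when all answers match the labels. Conversely, the queries made by any learner on a target $\varphi$, with their answers, uniquely characterize $\varphi$. So condition 4 implies condition 2.

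Suppose condition 1 fails, and take $\varphi$ and the $2^n$ formulas $\psi$ of Lemma 4.8. Each $\varphi\wedge\psi$ is inequivalent to $\varphi$ and fits every negative example for $\varphi$. A positive $\omega$-word excludes at most one of them. The same holds for a limit word, since it behaves like an $\omega$-word on these finitely many formulas. Thus $\mathrm{td}(\varphi,2n)\ge2^n$, and $\varphi$ has no finite characterization. ∎

*Proof of Corollary 4.5.* If some connective is not an eventuality, the last argument applies to ordinal words by Lemma 4.8.

Suppose all connectives are eventualities. Their defining formulas are monotone on all ordinal words. Choose $D$ larger than the temporal nesting depth of these formulas and of $\varphi$ written out in LTL. Put $D'=(K+1)D$.

For a negative example $P\in\mathcal P$, obtain an ordinal word $V$ by replacing each $x^\infty$ with $x^\omega x^{D'}$. It has length less than $\omega^2$, and $V\not\models\varphi$ by Lemma A.1. The positive examples needed in the previous proof are lassos. So it suffices to show that every formula true in $P$ is true in $V$.

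We replace the repeated factors from left to right. It is then enough to prove
$$w=u\,x^nx^{D'}v\ \preceq\ w'=u\,x^\omega x^{D'}v\qquad(n\ge1),$$
where $u$ is an ordinal word, $v$ is an $\omega$-word, and the common period $N$ divides $|x|$. We show by induction on formulas that:

- **(a)** truth at a position of $u$ passes from $w$ to $w'$;
- **(b)** truth at some offset in one of the $n+D'$ copies of $x$ in $w$ implies truth at that offset in every copy within $x^\omega$.

Consider a connective $o$, with argument words $t$ on $w$ and $t'$ on $w'$. The running mask on $x^{D'}v$ changes at most $K$ times. So some $D$ consecutive copies within $x^{D'}$ have the same labeling $\mu$. Let the last of them be the $j$-th copy of $x^{D'}$, so that $j\ge D$. Write $t=t_u\,\gamma\,\mu^D\beta$, where $t_u$ labels $u$ and $\gamma$ labels the earlier copies of $x$. Then
$$s=t_u\,\gamma\,\mu^\omega\mu^j\beta\ \le\ t'.$$
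On $u$ this follows from (a), on $x^\omega$ from (b), and on the next $j$ copies from Lemma 4.6 applied to $x^{D'}v$.

By Lemma A.1, $o$ has the same truth value in $t$ and $s$ at each position of $t_u\gamma$. By monotonicity, truth at these positions passes to $t'$. This proves (a).

For (b), Lemma 4.6 applied to $x^{n+D'}v$ moves truth from any copy to the first one, which is labeled within $\gamma$. So the formula holds at that offset in the first copy in $w'$. All copies within $x^\omega$ begin the same suffix of $w'$, and (b) follows. ∎

## B Proofs for Section 5

*Proof of Theorem 5.1.* Sufficiency for eventualities was shown in Section A.4. For their duals, characterize $\neg\varphi$ in the dual logic and exchange the labels.

For necessity, note that (M) is preserved by dualization. So suppose that some $o\in O$ violates (E), and that the dual of some $o'\in O$ does too. Make the choices in Case 2 of Section A.3 for both, with common $N$, $Q$ and $L$. For $i\ge1$, let $\xi_i$ be the numbered word of length $i$ whose second components are all $0$. Put $w_i=\xi_i\rho$. The class $\mathcal W=\{w_i:i\ge1\}$ is $\omega$-regular.

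We claim that $w_i\not\preceq w_j$ whenever $i\ne j$, and we use induction on $i+j$. If $i<j$, then $\xi_i$ is a suffix of $\xi_j$. In this situation the construction of Lemma A.5 does not use $\hat{\mathsf F}$. It uses only $o$ and separating formulas for pairs $w_{i'},w_{j'}$ with $i'+j'<i+j$. If $i>j$, apply that construction in the dual logic, using the dual of $o'$ and the negations of the earlier separating formulas. This gives a formula true in $w_j$ and false in $w_i$, and we negate it. The claim follows.

All formulas are LTL-definable. By Lemma A.1, the truth value of each in $w_i$ depends, for large $i$, only on $i\bmod N$. Let $T_c$ be the set of formulas true in $w_i$ for all large $i\equiv c\pmod N$. Every example from $\mathcal W$ satisfies either exactly the formulas true in some $w_j$, or exactly those in some $T_c$. Indeed, for a limit word $P\in\mathcal W$, the indices of the words $P[n!]$ have a subsequence that is constant or that tends to infinity within one residue class.

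Suppose that both $\bot$ and $\top$ have finite characterizations over $\mathcal W$, and let $E$ be the set of examples they use. For each $i$ there is $P_i\in E$ with $w_i\preceq P_i$. Otherwise, a finite conjunction of formulas true in $w_i$ would be false throughout $E$, and would fit the sample for $\bot$. Dually, there is $P_i'\in E$ with $P_i'\preceq w_i$.

If $P_i$ or $P_i'$ satisfies the same formulas as some $w_j$, then $j=i$ by the claim. As $E$ is finite, this happens for only finitely many $i$. For every other $i$, both $P_i$ and $P_i'$ satisfy exactly $T_{i\bmod N}$, because $\preceq$ preserves the first letter. Then so does $w_i$. Two of these words have the same residue, contradicting the claim. ∎

## C Proofs for Section 6

Let $\Sigma_2[<]$ and $\Sigma_2[<,\mathrm{MOD}]$ denote the first-order sentences with quantifier prefix $\exists^*\forall^*$ over the indicated signatures. We use two published results on finite words.

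- The $\Sigma_2[<]$-definable languages are the finite unions of monomials $A_0^*a_1A_1^*\cdots a_kA_k^*$, where the $a_i$ are letters and the $A_i$ are sets of letters. See [7].
- A language is definable in $\mathrm{FO}^2[<,\mathrm{MOD}]$ iff both it and its complement are definable in $\Sigma_2[<,\mathrm{MOD}]$ [13].

**Lemma C.1.** *The finite unions of languages of schematic examples are exactly the languages definable in $\Sigma_2[<,\mathrm{MOD}]$.*

*Proof.* Given a schematic example, distinguish which starred factors are empty, and existentially quantify the endpoints of all other factors. Adjacency of the factors, their lengths modulo the relevant numbers, and the constraints on their letters are then expressible by a universal formula.

Conversely, take a $\Sigma_2[<,\mathrm{MOD}]$ sentence. We may assume that it uses one modulus $n$, and we treat each residue of the word length separately. As in [13, Proposition 4.2], decorate every letter with its position modulo $n$. The sentence becomes a $\Sigma_2[<]$ sentence about decorated words, and hence a finite union of monomials.

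In a correctly decorated word, the letters $a_i$ and the length residue determine the starting position and the length, modulo $n$, of the factor matched by each $A_i^*$. After removing the decorations, this factor therefore ranges over $(B_1\cdots B_n)^*B_1\cdots B_j$ for a fixed $j<n$. Here $B_1,\dots,B_n$ are the sets of letters that $A_i$ allows at the successive residues. So each monomial yields a schematic example. ∎

*Proof of Theorem 6.1.* Suppose $\varphi$ fits a finite schematic sample. If every word is an instance of one of its examples, the sample characterizes $\varphi$. Otherwise, choose an uncovered word. That single word is definable in LTL, so changing the value of $\varphi$ on it gives an inequivalent fitting formula.

Thus $\varphi$ has a finite characterization iff both its language and the complement are finite unions of languages of schematic examples. The equivalence in the theorem now follows from Lemma C.1 and [13].

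Finally, suppose finitely many negative schematic examples for $\mathsf F(p\wedge\mathsf Xp)$ cover all words that falsify it. Let $M\ge1$ be a common multiple of the lengths of their starred blocks, and consider the words $(\{p\}\emptyset^M)^n$.

For large $n$, in any example covering this word, some factor $(B_1\cdots B_k)^*$ matches a stretch containing $M$ successive occurrences of $\{p\}$. These occurrences are $M+1$ positions apart, so they meet every residue modulo $k$. Hence every $B_i$ contains $\{p\}$. The example then has an instance with two adjacent letters $\{p\}$, which contradicts its negative label. ∎
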